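# A Nested-Ball Proof of Convergence for Relaxed Projected Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Gupta, Jin, Nguyen, McCann, and Unser for relaxed projected gradient descent (RPGD). The theorem states that the iterates converge whichever operator is used in place of the projector. Under further hypotheses, their limit is a fixed point and a local minimizer of a constrained least-squares problem.

We draw a ball around each iterate, with radius proportional to the next step. The update rule eventually puts each ball inside the previous one, and the balls shrink to the limit. No products, series, or two-index estimates are needed, and neither is the convergence of the relaxation parameters.

The radii also give a sharp error bound and a weaker condition for reaching a fixed point.

## I. Introduction

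Many imaging systems recover an image $\mathbf x\in\mathbb R^N$ from incomplete and noisy data $\mathbf y\approx\mathbf H\mathbf x$. A successful strategy is to alternate a gradient step on the data misfit with a trained operator, such as a convolutional neural network (CNN). Since little is known about that operator, the resulting iteration need not converge. Three kinds of guarantee are in use (see [3] for a survey).

*1) Operator-based guarantees:* The operator is assumed to be contractive or non-expansive, and fixed-point theory is applied.

*2) Energy-based guarantees:* The operator is tied to a regularizer, so that the iteration decreases an explicit functional [4].

*3) Step-based guarantees:* The algorithm monitors its own progress and damps itself when necessary [1], [5]. RPGD is of this kind, and its convergence theorem [1, Thm. 3] is our subject.

### A. Contribution

We prove all three parts of that theorem under its original hypotheses, without using any result of [1].

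- Convergence follows from one observation: at each late iteration, the radius of a certain ball drops by at least the distance that its center moves.
- The fixed-point property follows because the same radius controls the residual.
- Local minimality is one application of the tangent inequality for a convex function.

The original argument is already elementary, so the gain lies in the number of steps. Table I lists those that disappear.

### B. Roadmap for the Paper

Section II sets up the problem, and Section III states the algorithm and the theorem. Section IV compares the two proofs and records some complements. The whole proof of the theorem is in Appendix A. It does not depend on the complements, which are proved in the supplementary material.

### C. Related and Prior Work

The algorithm and the theorem are due to Gupta *et al.* [1], whose paper later appeared as [2]. We know of no other proof than theirs, and our comparisons refer to [1]. We keep their starting point, namely that the $k$th step is at most $c_k$ times as long as the preceding one. Our last step is the textbook first-order optimality argument, which also underlies their Proposition 1.

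Nested sets are an established tool in metric fixed-point theory. Kolodner [6] and Boyd and Wong [7] derived Banach's contraction principle from Cantor's intersection theorem. Balls of radius $d(x,Tx)/(1-C)$ are used for a $C$-contraction $T$ by Edalat and Heckmann [8]; see also Kuhlmann and Kuhlmann [9]. We borrow this radius. In RPGD the operator is arbitrary, and the nesting comes from the update rule instead.

Proposition 1 below is in the tradition of characterizing convex sets by nearest points [10] or by local support [11]. Its proof uses a classical maximum argument.

## II. Theoretical Framework

### A. Notation

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm. The closed ball with center $\mathbf x$ and radius $r\ge0$ is $\mathcal B_r(\mathbf x)$.

Completeness is used in Cantor's form: *a decreasing sequence of closed balls in $\mathbb R^N$ has a common point.*

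### B. Constrained Least Squares

Fix $\mathbf H\in\mathbb R^{M\times N}$, $\mathbf y\in\mathbb R^M$, and $\mathcal S\subset\mathbb R^N$. The reconstruction problem is

$$\min_{\mathbf x\in\mathcal S}E(\mathbf x),\qquad E(\mathbf x)=\tfrac12\|\mathbf H\mathbf x-\mathbf y\|^2. \tag{1}$$

A *local minimizer* of (1) is a point $\mathbf x^*\in\mathcal S$ that minimizes $E$ over $\mathcal S\cap\mathcal B_\delta(\mathbf x^*)$ for some $\delta>0$.

The gradient is $\nabla E(\mathbf x)=\mathbf H^{\mathrm T}(\mathbf H\mathbf x-\mathbf y)$. The tangent inequality

$$E(\mathbf z)-E(\mathbf x)\ge\langle\mathbf z-\mathbf x,\nabla E(\mathbf x)\rangle \tag{2}$$

holds because its left side exceeds its right side by $\frac12\|\mathbf H(\mathbf z-\mathbf x)\|^2$.

### C. Projected Gradient Descent

For a map $F:\mathbb R^N\to\mathbb R^N$ and a step size $\gamma>0$, put

$$G_\gamma(\mathbf x)=F\big(\mathbf x-\gamma\nabla E(\mathbf x)\big).$$

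We call $F$ a *projector* if it takes its values in $\mathcal S$ and $F\circ F=F$. The local condition of [1] asks that, for every $\mathbf x\in\mathbb R^N$, there be a $\delta>0$ such that

$$\langle\mathbf z-F(\mathbf x),\,\mathbf x-F(\mathbf x)\rangle\le0\qquad\forall\,\mathbf z\in\mathcal S\cap\mathcal B_\delta(F(\mathbf x)). \tag{3}$$

We allow $\delta$ to depend on $\mathbf x$, which includes the case of a uniform $\delta$.

## III. Relaxation with Guaranteed Convergence

RPGD moves a fraction $\alpha_k$ of the way from $\mathbf x_k$ to $G_\gamma(\mathbf x_k)$. It reduces this fraction whenever the residual has not decreased enough.

> **Algorithm 1** (RPGD [1]).
>
> *Input:* $\mathbf H$, $\mathbf y$, $F$, $\gamma>0$, positive numbers $\{c_k\}_{k\ge1}$, $\mathbf x_0\in\mathbb R^N$, $\alpha_0\in(0,1]$.
>
> For $k=0,1,2,\dots$:
>
> 1. Set $\mathbf z_k=G_\gamma(\mathbf x_k)$ and $d_k=\|\mathbf z_k-\mathbf x_k\|$.
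> 2. If $k\ge1$, set $\alpha_k=c_k\alpha_{k-1}d_{k-1}/d_k$ when $d_k>c_kd_{k-1}$, and $\alpha_k=\alpha_{k-1}$ otherwise.
> 3. Set $\mathbf x_{k+1}=(1-\alpha_k)\mathbf x_k+\alpha_k\mathbf z_k$.

The division occurs only when $d_k>0$, and every $\alpha_k$ is nonnegative. In [1], $\mathbf x_0$ is a linear reconstruction from $\mathbf y$; here it may be any point.

**Theorem 1** ([1, Thm. 3]). *Suppose that there are $C<1$ and an integer $K\ge0$ with $c_k\le C$ for all $k>K$.*

*(i) For every map $F$, the iterates $\mathbf x_k$ converge to a point $\mathbf x^*$.*

*(ii) If $F$ is continuous and $\alpha_k\ge\varepsilon>0$ for all $k$, then $G_\gamma(\mathbf x^*)=\mathbf x^*$.*

*(iii) If the hypotheses of (ii) hold and $F$ is a projector satisfying (3), then $\mathbf x^*$ is a local minimizer of (1).*

The proof is in Appendix A.

## IV. Results

### A. Comparison of the Proofs

Both proofs start from the inequality between consecutive steps, and both appeal once to the completeness of $\mathbb R^N$. Table I shows the remaining work.

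**Table I.** Steps in the two proofs.

| Part | Proof in [1] | Appendix A |
|---|---|---|
| (i) | Bound each step by a product of the $c_i$; split the product at $K$; sum a geometric series between two indices; verify the Cauchy criterion | Read the step inequality as an inclusion of balls whose radii tend to zero |
| (ii) | Show that $\alpha_k$ is monotone and has a positive limit; pass to the limit in the recursion; solve for $G_\gamma(\mathbf x^*)$ | Bound the residual by the radius and pass to the limit |
| (iii) | Invoke a separate proposition, proved by expanding an inner product into three squared norms | Apply (2) and (3) directly |

### B. Convergence of RPGD

The radii carry quantitative information.

**Corollary 1.** *Let $C$ and $K$ be as in Theorem 1.*

*(a) For every $F$ and every $k\ge K$,*
$$\|\mathbf x_k-\mathbf x^*\|\le\frac{\|\mathbf x_{k+1}-\mathbf x_k\|}{1-C}.$$

*(b) In parts (ii) and (iii), the hypothesis $\alpha_k\ge\varepsilon$ can be weakened to $\sup_k\alpha_k/C^k=\infty$.*

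*Both statements are sharp. For each $C\in(0,1)$, there is an instance with continuous $F$ in which (a) is an equality, $\alpha_k\ge C^k$ for all $k$, and $\mathbf x^*$ is not a fixed point.*

Part (a) certifies the stopping rule used in [1]. With $C=0.99$ and $512\times512$ images, a step shorter than $1$ places the iterate within $100$ of its limit. This is a root-mean-square difference of less than $0.2$ per pixel.

### C. Nature of the Limit

When the projector fixes every point of $\mathcal S$, as intended in [1], a separate argument improves the conclusion of (iii).

**Proposition 1.** *Let $F:\mathbb R^N\to\mathcal S$ be continuous, fix every point of $\mathcal S$, and satisfy (3). Then $\mathcal S$ is convex. For such an $F$, the limit in Theorem 1(iii) is a global minimizer of (1).*

A projector of this kind onto a non-convex set must therefore have a discontinuity. Appendix A still applies to it, provided that it is continuous at the single point $\mathbf x^*-\gamma\nabla E(\mathbf x^*)$.

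## V. Conclusion

The update rule of RPGD confines the iterates to a shrinking sequence of nested balls. Their common point is the limit, and their radii control both the error and the fixed-point residual. Together with the convexity of the data term, this gives the full convergence theorem.

## Appendix

### A. Proof of Theorem 1

Define $r_k\ge0$ by

$$(1-C)\,r_k=\|\mathbf x_{k+1}-\mathbf x_k\|=\alpha_kd_k. \tag{4}$$

Both branches of Step 2 give $\alpha_kd_k\le c_k\alpha_{k-1}d_{k-1}$. Hence, for $k\ge K$,

$$r_{k+1}\le C\,r_k=r_k-\|\mathbf x_{k+1}-\mathbf x_k\|. \tag{5}$$

(i) By (5), $r_k\to0$. By (5) and the triangle inequality, $\mathcal B_{r_{k+1}}(\mathbf x_{k+1})\subset\mathcal B_{r_k}(\mathbf x_k)$ for $k\ge K$. These balls thus have a common point $\mathbf x^*$, and $\|\mathbf x_k-\mathbf x^*\|\le r_k\to0$.

(ii) By (4), $\varepsilon\|G_\gamma(\mathbf x_k)-\mathbf x_k\|\le r_k$. Since $G_\gamma$ is continuous, letting $k\to\infty$ gives $G_\gamma(\mathbf x^*)=\mathbf x^*$.

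(iii) Put $\mathbf u=\mathbf x^*-\gamma\nabla E(\mathbf x^*)$, so that $\mathbf x^*=F(\mathbf u)\in\mathcal S$ by (ii). For all $\mathbf z\in\mathcal S$ close enough to $\mathbf x^*$, (2) and (3) give

$$\gamma\big(E(\mathbf x^*)-E(\mathbf z)\big)\le\langle\mathbf z-\mathbf x^*,\,\mathbf u-\mathbf x^*\rangle\le0.\qquad\blacksquare$$

## Supplementary Material

### A. Proof of Corollary 1

Part (a) is the inequality $\|\mathbf x_k-\mathbf x^*\|\le r_k$ of Appendix A.

For (b), relations (4) and (5) give

$$\frac{\alpha_k}{C^k}\,d_k\le\frac{r_k}{C^k}\le\frac{r_K}{C^K},\qquad k\ge K.$$

By continuity, $d_k\to\|G_\gamma(\mathbf x^*)-\mathbf x^*\|$. If $\alpha_k/C^k$ is unbounded, this limit must be zero. The proof of (iii) then applies unchanged.

For sharpness, take $N=M=1$, $\mathbf H=\mathbf y=1$, $F=\mathrm{Id}$, $x_0=0$, $\alpha_0=1$, $c_k=C$, and $\gamma=(1-C)/2$. We claim that

$$x_k=\frac{1-C^k}{2},\qquad\alpha_k=\frac{2C^k}{1+C^k}.$$

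This holds for $k=0$. If it holds for $k$, then $z_k-x_k=\gamma(1+C^k)/2$, so that $x_{k+1}=x_k+\gamma C^k=(1-C^{k+1})/2$. It follows that $d_{k+1}=\gamma(1+C^{k+1})/2>Cd_k$, and the first branch of Step 2 yields the claimed $\alpha_{k+1}$.

Thus $x^*=1/2$, whereas the only fixed point of $G_\gamma$ is $1$. Moreover, $\alpha_k\ge C^k$ and $|x_k-x^*|=C^k/2=|x_{k+1}-x_k|/(1-C)$. $\blacksquare$

### B. Proof of Proposition 1

The continuous function $\varphi(\mathbf x)=\|\mathbf x-F(\mathbf x)\|^2$ vanishes exactly on $\mathcal S$. Fix $\mathbf x$ and put $\mathbf n=\mathbf x-F(\mathbf x)$. For small $\mathbf h$, the continuity of $F$ lets us take $\mathbf z=F(\mathbf x+\mathbf h)$ in (3). Using $\|\mathbf n+\mathbf v\|^2\ge\|\mathbf n\|^2+2\langle\mathbf n,\mathbf v\rangle$, we obtain

$$\varphi(\mathbf x+\mathbf h)\ge\varphi(\mathbf x)+2\langle\mathbf n,\,\mathbf h-F(\mathbf x+\mathbf h)+F(\mathbf x)\rangle\ge\varphi(\mathbf x)+2\langle\mathbf n,\mathbf h\rangle.$$

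Adding the inequalities for $\mathbf h$ and $-\mathbf h$ shows that, for all small $\mathbf h$,

$$\varphi(\mathbf x+\mathbf h)+\varphi(\mathbf x-\mathbf h)\ge2\varphi(\mathbf x). \tag{6}$$

Let $\mathbf a,\mathbf b\in\mathcal S$, and suppose that the maximum of $\varphi$ on the segment $[\mathbf a,\mathbf b]$ is positive. Let $\mathbf x$ be the maximizer closest to $\mathbf a$; it is not an endpoint. For $\mathbf h=t(\mathbf b-\mathbf a)$ with small $t>0$, we have $\varphi(\mathbf x-\mathbf h)<\varphi(\mathbf x)$ and $\varphi(\mathbf x+\mathbf h)\le\varphi(\mathbf x)$, which contradicts (6). Hence $[\mathbf a,\mathbf b]\subset\mathcal S$, and $\mathcal S$ is convex.

Finally, let $\mathbf x^*$ be the local minimizer of Theorem 1(iii), and let $\mathbf z\in\mathcal S$. For small $t>0$, the convexity of $\mathcal S$ and of $E$ gives

$$E(\mathbf x^*)\le E\big((1-t)\mathbf x^*+t\mathbf z\big)\le(1-t)E(\mathbf x^*)+tE(\mathbf z).$$

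Therefore $E(\mathbf x^*)\le E(\mathbf z)$. $\blacksquare$
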